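\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\bbox}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\title{\bf\Large A short proof of the concentration inequalities for bounded approximate zero bias couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiroonsri (2022), extending Goldstein and I\c{s}lak (2014), gave three tail bounds for a mean zero, finite variance random variable $Y$ having a bounded approximate zero bias coupling $Y^*$, under conditions on the remainder term and the moment generating function. The known proof treats the three bounds separately. We deduce all of them from one estimate in a few lines. Our argument needs only $Y^*-Y\le c$, even for the bound that previously required $|Y^*-Y|\le c$, and it lowers the constant $10/3$ in that bound to $e$. Two conditions are used in the original proof but missing from its statement: one on the range of the third bound, and one on the direction of the correlation hypothesis for left tails. We include both, and show by example that the statement is false without them.
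\end{abstract}

\section{Introduction} \label{Intro}

Stein's method (\citealp{Stein72}) studies a distribution through the identities it satisfies for a class of test functions; see \citet{CGS11} and \citet{Ross11}. \citet{Cha07} showed that such identities also give concentration inequalities. An exponential test function produces a differential inequality for the moment generating function, and Markov's inequality turns it into a tail bound.

This program was carried out for bounded size bias couplings by \citet{GG11}, whose bounds were sharpened by \citet{AB15}, and for bounded zero bias couplings by \citet{GI14}. \citet[Corollary 1]{AJ22} obtained the first of the three bounds of Goldstein and I\c{s}lak under a weighted stochastic ordering. \citet{Wir22} extended all three to the approximate zero bias couplings of \citet{Wir17}, in order to treat Hoeffding's statistic under the Ewens distribution.

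The purpose of this note is to give a simpler proof of that extension. Let $Y$ have mean zero and variance $\sigma^2\in(0,\infty)$, let $R=R(Y)$ and let $0<\lambda<1$. A variable $Y^*$ has the \textit{approximate $Y$-zero bias distribution} if
\begin{equation} \label{azb}
\E[Yf(Y)] = \left(\sigma^2-\frac{\E[YR]}{\lambda}\right)\E f'(Y^*)+\frac{\E[Rf(Y)]}{\lambda}
\end{equation}
for every locally absolutely continuous $f$ for which the expectations exist. The case $R=0$ is the zero bias distribution of \citet{GR97}.

The proofs in \citet{GI14} and \citet{Wir22} set up, integrate and apply three different differential inequalities, one for each bound. The second comes from the trapezoid inequality for the exponential function, which is used to solve for $\E e^{sY^*}$ and calls for a two-sided coupling. The third is
\begin{equation} \label{ode}
m'(u)\le \left(B_1+vue^{cu}\right)m(u),
\end{equation}
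in the notation of the theorem below, and it is integrated in closed form.

We take \eqref{ode} and the general method from those papers. The simplification is that the other two differential inequalities, the trapezoid argument and the closed form integration can all be discarded. A crude integration of \eqref{ode} reduces every bound to an estimate of the single quantity $se^{cs}$. The first two bounds then become the cases $k=1$ and $k=2$ of one computation with the tangent line inequality $k-z\le e^{k-1-z}$, of which the earlier proofs use the case $k=1$.

The theorem is as follows. The remark after it explains how it relates to the original statement.

\begin{theorem} \label{main}
Let $Y$ have mean zero and variance $\sigma^2\in(0,\infty)$, and write $m(s)=\E e^{sY}$. Let $Y^*$ be defined on the same space, satisfy \eqref{azb}, and obey $Y^*-Y\le c$ for some $c>0$. With $\alpha$ as specified in each part, take either
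\[
B_1=\esssup|R|/\lambda,
\]
or, provided that $\Cov(|R|,e^{sY})\le0$ for all $0<s<\alpha$,
\[
B_1=\E|R|/\lambda .
\]
Put $B_2=|\E[YR]|/\lambda$ and $v=\sigma^2+B_2$, and suppose that $B_1,B_2<\infty$.
\begin{enumerate}[label=(\alph*)]
\item Let $k>0$ and $\alpha=k/c$, and suppose that $m$ is finite on $[0,\alpha)$. Then for all $t>0$,
\begin{equation} \label{family}
P(Y\ge t)\le\exp\left(-\frac{k\,t(t-2B_1)}{2(e^{k-1}v+ct)}\right).
\end{equation}
In particular,
\begin{align}
P(Y\ge t)&\le\exp\left(-\frac{t(t-2B_1)}{2(v+ct)}\right) &&\text{when }\alpha=1/c, \label{bound1}\\
P(Y\ge t)&\le\exp\left(-\frac{t(t-2B_1)}{10v/3+ct}\right) &&\text{when }\alpha=2/c. \label{bound2}
\end{align}
\item Let $x=t-B_1>1$ and $\alpha=(\log x-\log\log x)/c$, and suppose that $m(\alpha)<\infty$. If $x\ge e$, then
\begin{align}
P(Y\ge t)&\le\exp\left(-\frac xc\left(\log x-\log\log x-\frac vc\right)\right) \label{bound3}\\
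&\le\exp\left(-\frac x{2c}\left(\log x-\frac{2v}c\right)\right). \label{bound4}
\end{align}
The bound \eqref{bound4} on $P(Y\ge t)$ also holds for $1<x<e$.
\end{enumerate}
If instead $Y-Y^*\le c$, then all these bounds hold for $P(Y\le-t)$, with $m(s)$ and $e^{sY}$ replaced by $m(-s)$ and $e^{-sY}$ in the hypotheses.
\end{theorem}

\begin{remark} \label{rem}
\begin{enumerate}
\item The bounds \eqref{bound1}--\eqref{bound4} are those of Theorem 1.2 of \citet{Wir22}; the quantity $\E[R|Y]$ appearing there equals $R$, since $R$ is a function of $Y$. For $R=0$ they are those of Theorem 2.1 of \citet{GI14}. Both papers assume $|Y^*-Y|\le c$ for \eqref{bound2}. Here one side suffices, and \eqref{family} with $k=2$ replaces $10/3$ by $e$.

\item Part (b) is stated in \citet{Wir22} for $x>0$ but proved there for $x>e$, which is also the range in \citet{GI14}. For $0<x\le1$, the bound \eqref{bound3} is undefined and \eqref{bound4} exceeds one. For $x$ slightly above $1$, \eqref{bound3} can fail. Likewise, the statement in \citet{Wir22} does not say that the correlation hypothesis must be reflected for left tails, although its proof requires this. These are the only two points at which our statement is narrower than the printed one.

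\item Theorem 2.1 of \citet{Wir22}, on Hoeffding's statistic for a symmetric array and an Ewens permutation of $n\ge6$ elements, is obtained by inserting a particular coupling into the general bounds. The improved constant therefore carries over to that application.
\end{enumerate}
\end{remark}

Section \ref{ex} gives the two examples behind item 2 of the remark. Section \ref{proof} contains the whole proof of Theorem \ref{main} and does not depend on them.

\section{Two counterexamples} \label{ex}

\subsection{The range in part (b)}

Let $Y$ be standard normal, $Y^*=Y$, $R=0$ and $c=1$. Then \eqref{azb} is Gaussian integration by parts, $B_1=0$, $v=1$ and $x=t$. As $t\downarrow1$ we have $-\log\log t\to\infty$, so the right side of \eqref{bound3} tends to $0$. The left side tends to $P(Y\ge1)>0$. Thus \eqref{bound3} does not hold for all $x>1$. We do not claim that the threshold $e$ is the smallest possible.

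\subsection{The correlation hypothesis for left tails}

Let $X$, $\xi$ and $U$ be independent, where $P(X=-99)=0.01$, $P(X=1)=0.99$, $\xi$ is uniform on $\{-1,1\}$ and $U$ is uniform on $[0,1]$. Set
\[
Y=X+\xi,\qquad Y^*=X+U\xi,\qquad R=\lambda X.
\]
Then $R$ is a function of $Y$, $\E Y=0$, $\sigma^2=100$, $\E[YR]/\lambda=99$ and $|Y^*-Y|\le1$. The identity \eqref{azb} holds because
\[
\E[\xi f(Y)]=\tfrac12\E[f(X+1)-f(X-1)]=\E f'(Y^*).
\]
Since $|R|$ is a nonconstant, nonincreasing function of $Y$, it is negatively correlated with $e^{sY}$ for every $s>0$. If this allowed the choice $B_1=\E|R|/\lambda=1.98$ for the left tail, then \eqref{bound1} with $c=1$ and $v=199$ would give
\[
0.005=P(Y\le-100)\le\exp\left(-\frac{100\cdot 96.04}{598}\right)<e^{-16},
\]
which is false.

\section{Proof of the main result} \label{proof}

\noindent{\bf Proof of Theorem \ref{main}}:
Fix $s\in(0,\alpha]$ with $m(s)<\infty$. By dominated convergence, $m$ is continuous on $[0,s]$ and $m'(u)=\E[Ye^{uY}]$ for $0<u<s$. For such $u$ we have $\E e^{uY^*}\le e^{cu}m(u)$ and, with either choice of $B_1$, $\E[|R|e^{uY}]\le\lambda B_1m(u)$. Hence \eqref{azb} with $f(y)=e^{uy}$ gives \eqref{ode}, that is, $(\log m)'(u)\le B_1+vue^{cu}$. Since $P(Y\ge t)\le e^{-st}m(s)$ and $m(0)=1$,
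\begin{align}
\log P(Y\ge t)&\le-s(t-B_1)+v\int_0^sue^{cu}\,du \nonumber\\
&\le-s(t-B_1)+vse^{cs}\min\left\{\frac s2,\frac1c\right\}. \label{key}
\end{align}
The last step replaces one or the other factor of the integrand by its value at $s$.

\medskip

(a) Take $s=kt/(e^{k-1}v+ct)\in(0,\alpha)$. Since $y\le e^{y-1}$ for all real $y$,
\[
e^{k-1}vs=t(k-cs)\le te^{k-1-cs},\qquad\text{that is,}\qquad vse^{cs}\le t.
\]
So \eqref{key} is at most $-s(t-2B_1)/2$, which proves \eqref{family}. The case $k=1$ is \eqref{bound1}. The case $k=2$ gives \eqref{bound2}, because $e<10/3$ and \eqref{bound2} is trivial for $t\le2B_1$.

\medskip

(b) If $0<z\le c\alpha$ and $ze^z\le x$, then \eqref{key} with $s=z/c$ gives
\[
\log P(Y\ge t)\le-\frac xc\left(z-\frac vc\right).
\]
As $\log x\le\sqrt x$, we have $0<\frac12\log x\le c\alpha$, which also shows that \eqref{bound3} is at most \eqref{bound4}. For \eqref{bound3} take $z=c\alpha$, so that $ze^z=xz/\log x\le x$ when $x\ge e$. For \eqref{bound4} take $z=\frac12\log x$, so that $ze^z\le e^{2z}=x$ for every $x>1$.

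\medskip

Finally, \eqref{azb} applied to $y\mapsto-f(-y)$ shows that $(-Y,-Y^*,-R)$ also satisfies \eqref{azb}. This gives the left tail bounds.
\bbox

\end{document}
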